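# POLICY IMPROVEMENT BY VARIANCE MINIMIZATION AS A COMPARISON OF TWO CHORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance Sampling (IS) links policy evaluation to Policy Optimization (PO): a behavioral distribution that lowers the variance of the IS estimator also raises the expectation of a monotonic transformation of the return. The quantitative form of this fact is a performance improvement bound in terms of Rényi divergences. Its existing proof combines a change of measure, a calculus lemma with separate cases for orders below and above one, and an external result for order one. In this paper, we obtain the bound by comparing two chords of a single convex function. The proof takes a few lines, covers every finite order, and needs no auxiliary lemma and no assumption on supports. We then prove the accompanying trust region bound without differentiation, by evaluating one identity at two distributions. Finally, we show which of the associated convergence claims follow from the improvement bound and which fail in general.

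## 1 INTRODUCTION

Many Policy Optimization (PO) methods reweight the current distribution of trajectories by the return and project the result onto the available policies. When the projection uses the KL-divergence, the expected return cannot decrease. This goes back to the expectation-maximization view of Dayan & Hinton (1997), and was cast in terms of operators by Ghosh et al. (2020). The reweighted distribution is also the zero-variance behavioral distribution of Importance Sampling (IS, Kahn & Marshall, 1953). The manuscript *Exploiting Minimum-Variance Policy Evaluation for Policy Optimization* (henceforth MVPE; see also Metelli et al., 2023) builds on this coincidence. Its main result, Theorem 5.2, bounds from below the performance gained by approaching the zero-variance distribution in Rényi divergence of any order $\alpha$. Its Theorem 5.4 adds that, in a suitably convex space, the projection stays within a *trust region*.

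MVPE proves the first result by rewriting the new performance under the old distribution, applying a scalar inequality to the density ratio, and reassembling two divergences from the resulting integrals. The scalar inequality is established by minimizing an auxiliary function, separately for $\alpha<1$ and $\alpha>1$, and the theorem for $\alpha=1$ is taken from Ghosh et al. (2020). Daudel et al. (2021) use a similar pointwise device in variational inference. One could instead start from the change-of-measure inequality of Atar et al. (2015), but that route needs Hölder's inequality and then a further scalar inequality to reach the additive bound. The second result is proved by differentiating a divergence and a normalization constant along a curve of mixtures, following van Erven & Harremoës (2014).

This paper asks: "*Can these guarantees be read directly from the definitions?*" For performance improvement, it suffices to treat the exponent of the density ratio as a variable. The terms of the bound then come from the values of one convex function at $1-\alpha$, $0$, and $1$. Convexity in the exponent is classical (Hardy et al., 1952), as is the resulting monotonicity of Hellinger divergences in their order (Liese & Vajda, 1987). Our observation is that, once the return is absorbed into the measure, it gives the whole theorem. For the trust region, we carry over to all positive finite orders a mixture argument used for the KL-divergence by Topsøe (1979) and Csiszár & Matúš (2003). Kumar & Sason (2016, Lemma 1) use a related identity to prove the existence of forward Rényi projections.

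**Outline of the Contributions** Section 2 fixes the notation. Section 3 treats performance improvement (Section 3.1), which is our main subject, followed by convergence (Section 3.2) and the trust region (Section 3.3). Complete proofs are in Appendix A, and Appendix B contains two counterexamples. The proof of the main theorem, in Appendix A.1, depends only on the definitions of Section 2.

## 2 PRELIMINARIES

**Mathematical Notation** Let $\mathscr P(\mathcal X)$ be the set of probability measures on a measurable space $\mathcal X$. Distributions are written in upper case, and their densities w.r.t. a common dominating measure $\mathrm dx$ in lower case. For $\alpha\in[0,\infty)\setminus\{1\}$, the *Rényi divergence* is
$$D_\alpha(U\|V)=\frac1{\alpha-1}\log\int_{\{u>0\}}u^\alpha v^{1-\alpha}\,\mathrm dx .$$
Here and below, $0^t$ equals $\infty$, $1$, or $0$ according to whether $t<0$, $t=0$, or $t>0$. We set $D_1(U\|V)=D_{\mathrm{KL}}(U\|V)=\mathbb E_U[\log(u/v)]$ and $D_\infty(U\|V)=\log\operatorname{ess\,sup}_U(u/v)$. All these divergences take values in $[0,\infty]$.

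**Performance** Let $f:\mathcal X\to[0,\infty)$ be measurable, let $h:[0,\infty)\to[0,\infty)$ be strictly increasing, and write $g=h\circ f$. In PO, $x$ is a trajectory and $f(x)$ is its return. For $\alpha\in[0,\infty)$, the *performance* of $Q$ is
$$J_\alpha(Q)=\int_{\{g>0\}}q\,g^\alpha\,\mathrm dx .$$
This is $\mathbb E_Q[h(f(x))^\alpha]$ for $\alpha>0$, and $Q(g>0)$ for $\alpha=0$.

**Minimum-Variance Behavioral Distribution** Let $P$ be a target distribution with $\mu=\mathbb E_P[g]\in(0,\infty)$. We denote by $Q^*=\mathcal I_g[P]$ the distribution with density $q^*=pg/\mu$, under which the IS estimator of $\mu$ is constant. For every distribution $V$ and finite $\alpha\ne1$, the definition of the divergence reads
$$\mu^\alpha e^{(\alpha-1)D_\alpha(Q^*\|V)}=\int_{\{pg>0\}}p\,g^\alpha\Big(\frac vp\Big)^{1-\alpha}\mathrm dx. \tag{1}$$
Given a space $\mathcal Q\subseteq\mathscr P(\mathcal X)$, a *projection* is any
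$$Q^\dagger\in\operatorname*{arg\,min}_{Q\in\mathcal Q}D_\alpha(Q^*\|Q). \tag{2}$$
For $\alpha=2$ and $Q^*\ll V$, Equation (1) is the second moment of the one-sample IS estimator with behavioral distribution $V$. In this case, Equation (2) is variance minimization.

## 3 GUARANTEES IN A CONSTRAINED DISTRIBUTION SPACE

We follow the three questions that MVPE poses about the projection: **(Q1)** whether it improves performance, **(Q2)** what happens when it is iterated, and **(Q3)** how far it moves from $P$.

### 3.1 Performance Improvement

The answer to **(Q1)** is the main theorem.

**Theorem 3.1** (Theorem 5.2 of MVPE). *Let $\alpha\in[0,\infty)$ and $P,Q\in\mathscr P(\mathcal X)$, with $\mu=\mathbb E_P[g]\in(0,\infty)$ and $Q^*=\mathcal I_g[P]$. Whenever neither side is of the form $\infty-\infty$, we have, for $\alpha\neq1$,*
$$J_\alpha(Q)-J_\alpha(P)\ \ge\ \frac{\mu^\alpha}{\alpha-1}\Big(e^{(\alpha-1)D_\alpha(Q^*\|P)}-e^{(\alpha-1)D_\alpha(Q^*\|Q)}\Big), \tag{3}$$
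*and, for $\alpha=1$,*
$$J_1(Q)-J_1(P)\ \ge\ \mu\,\big(D_{\mathrm{KL}}(Q^*\|P)-D_{\mathrm{KL}}(Q^*\|Q)\big). \tag{4}$$

The proof considers the convex function $\psi(t)=\int_{\{pg>0\}}p\,g^\alpha(q/p)^t\,\mathrm dx$. The left-hand side of (3) is at least the slope of its chord between $0$ and $1$. The right-hand side is the slope of its chord between $0$ and $1-\alpha$. Since $1-\alpha\le1$, the second slope cannot exceed the first. It does not matter on which side of $0$ the point $1-\alpha$ lies, so the cases $\alpha<1$ and $\alpha>1$ need not be separated. At $\alpha=1$, the second chord becomes a tangent.

The theorem covers the full range in which the original statement is meaningful. It does not require $Q\ll P$, which the change of measure in MVPE uses implicitly. MVPE also lists $\alpha=\infty$, where the expressions in (3) are undefined; any reading of them as limits follows from the finite orders. At $\alpha=0$, the restriction to $\{g>0\}$ in $J_0$ is necessary. Without it, for $Q=Q^*$, the left-hand side would be $0$ and the right-hand side $P(g=0)$.

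### 3.2 Convergence Properties

Let $G(P,Q)$ denote the right-hand side of (3), or of (4) when $\alpha=1$. It is a decreasing function of $D_\alpha(Q^*\|Q)$ and vanishes at $Q=P$. A projection therefore maximizes a lower bound that is tight at $P$, and the standard minorization argument (e.g., Hunter & Lange, 2004) addresses **(Q2)**.

**Corollary 3.2.** *Let $\alpha\in[0,\infty)$, let $g$ be bounded, and let $Q_0\in\mathcal Q$ satisfy $\mathbb E_{Q_0}[g]>0$. Suppose that $Q_{k+1}\in\arg\min_{Q\in\mathcal Q}D_\alpha(\mathcal I_g[Q_k]\|Q)$ for every $k$.*

*(i) The sequence $J_\alpha(Q_k)$ is non-decreasing and convergent.*

*(ii) Let $\mathcal Q=\{Q_\xi:\xi\in\Xi\subseteq\mathbb R^d\}$ and $Q_k=Q_{\xi_k}$, and regard $J_\alpha$ and $G$ as functions of the parameters. Let $\bar\xi$ be a limit point of $(\xi_k)$ in the interior of $\Xi$. If $J_\alpha$ and $G(\bar\xi,\cdot)$ are differentiable at $\bar\xi$, and $G(\cdot,\xi)$ is continuous at $\bar\xi$ for each $\xi$ near $\bar\xi$, then $\nabla J_\alpha(\bar\xi)=0$.*

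Theorem 5.3 of MVPE asserts more: that a stationary point is approached without further assumptions, and that the divergences $D_\alpha(\mathcal I_g[Q_k]\|Q_k)$ converge. Example B.1 shows that both assertions can fail.

### 3.3 Implicit Trust Region

Question **(Q3)** requires a notion of convexity. For $\lambda\in(0,1)$, the *$(1-\alpha)$-mixture* of $U$ and $V$ has density proportional to
$$\big((1-\lambda)u^{1-\alpha}+\lambda v^{1-\alpha}\big)^{\frac1{1-\alpha}}.$$
For $\alpha=1$ and $\alpha=\infty$, we use the limits $u^{1-\lambda}v^\lambda$ and $\min\{u,v\}$. For $\alpha\ge1$, the expression vanishes wherever $uv=0$. A space is *$(1-\alpha)$-convex* if it contains every such mixture of two of its members whose normalization constant is positive (cf. van Erven & Harremoës, 2014, Definition 4).

**Theorem 3.3** (Theorem 5.4 of MVPE). *Let $\alpha\in(0,\infty]$, let $\mathcal Q$ be $(1-\alpha)$-convex, and let $P\in\mathcal Q$. If $Q^\dagger$ is a projection with $D_\alpha(Q^*\|Q^\dagger)<\infty$, then*
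$$D_\alpha(Q^\dagger\|P)\le D_\alpha(Q^*\|P)-D_\alpha(Q^*\|Q^\dagger).$$

The proof rests on one identity: up to an additive constant, the divergence from any distribution to a mixture is a mean of its divergences to the two components. Evaluating it at $Q^*$ bounds the constant on one side, and evaluating it at the mixture itself bounds the constant on the other. The two bounds show that *every* mixture of $Q^\dagger$ and $P$ lies in the trust region, so no derivative is needed.

The finiteness assumption only excludes $\infty-\infty$. MVPE also states the result for $\alpha=0$, where it is false (Example B.2).

## 4 DISCUSSION AND CONCLUSIONS

We have derived the improvement guarantee of minimum-variance policy evaluation from the monotonicity of the chord slopes of a convex function. The original proof is also elementary, and the two share a scalar core, as they must. Indeed, when $g$ is the indicator of a point and $u$ is the density ratio there, Theorem 3.1 reduces to $u-1\ge(u^{1-\alpha}-1)/(1-\alpha)$, which is the auxiliary lemma of MVPE. The simplification comes from varying the exponent rather than $u$. This removes the separate lemma, its minimization and case analysis, the reassembly of the divergences, and the appeal to an external result at $\alpha=1$. For the trust region, two substitutions and a limit replace differentiation under the integral sign. All results concern exact expectations, and we have not revisited the sample-based analysis of MVPE.

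## REFERENCES

R. Atar, K. Chowdhary, and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 2015. arXiv:1310.6391.

I. Csiszár and F. Matúš. Information projections revisited. *IEEE Transactions on Information Theory*, 2003.

K. Daudel, R. Douc, and F. Roueff. Monotonic alpha-divergence minimisation for variational inference. arXiv:2103.05684, 2021.

P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

D. Ghosh, M. C. Machado, and N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020. arXiv:2006.11266.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

D. R. Hunter and K. Lange. A tutorial on MM algorithms. *The American Statistician*, 2004.

H. Kahn and A. W. Marshall. Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, 1953.

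M. A. Kumar and I. Sason. Projection theorems for the Rényi divergence on $\alpha$-convex sets. *IEEE Transactions on Information Theory*, 2016. arXiv:1512.02515.

F. Liese and I. Vajda. *Convex Statistical Distances*. Teubner, 1987.

A. M. Metelli, S. Meta, and M. Restelli. On the relation between policy improvement and off-policy minimum-variance policy evaluation. *UAI*, PMLR 216:1423–1433, 2023.

MVPE. *Exploiting Minimum-Variance Policy Evaluation for Policy Optimization*. Manuscript. All theorem numbers and comparisons in this paper refer to this version.

F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.

T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Transactions on Information Theory*, 2014. arXiv:1206.2459.

# A PROOFS AND DERIVATIONS

## A.1 PROOFS OF SECTION 3.1

*Proof of Theorem 3.1.* Define $\psi:\mathbb R\to[0,\infty]$ by
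$$\psi(t)=\int_{\{pg>0\}}p\,g^\alpha\Big(\frac qp\Big)^t\mathrm dx .$$
Then $\psi(0)=J_\alpha(P)$ and $\psi(1)\le J_\alpha(Q)$. The map $t\mapsto\rho^t$ is convex for every $\rho\ge0$, so $\psi$ is convex. Since $\psi(0)$ is finite,[^1] the chord slope $(\psi(t)-\psi(0))/t$ is non-decreasing on $\mathbb R\setminus\{0\}$. Hence
$$J_\alpha(Q)-J_\alpha(P)\ \ge\ \psi(1)-\psi(0)\ \ge\ \frac{\psi(t)-\psi(0)}{t}\qquad\text{for all }t\le1,\ t\ne0. \tag{5}$$

For $\alpha\ne1$, take $t=1-\alpha$. By Equation (1) with $V=P$ and $V=Q$, this is (3).

For $\alpha=1$, we may assume $J_1(Q)<\infty$, and we let $t\downarrow0$. The quotient $((q/p)^t-1)/t$ decreases from $q/p-1$, which is integrable against $pg\,\mathrm dx$, to $\log(q/p)$. By monotone convergence, the last term of (5) tends to $\mu\,\mathbb E_{Q^*}[\log(q/p)]$, which is the right-hand side of (4). $\square$

[^1]: For $\alpha\le1$, we have $\psi(0)\le1+\mu$. For $\alpha>1$, if $\psi(0)=\infty$, convexity forces $\psi(1)=\infty$ or $\psi(1-\alpha)=\infty$, so one side of (3) is $\infty-\infty$.

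## A.2 PROOFS OF SECTION 3.2

*Proof of Corollary 3.2.* Since $g$ is bounded, $J_\alpha$ is bounded and $D_\alpha(\mathcal I_g[Q_k]\|Q_k)$ is finite. Theorem 3.1 and the choice of $Q_{k+1}$ give
$$J_\alpha(Q_{k+1})-J_\alpha(Q_k)\ge G(Q_k,Q_{k+1})\ge G(Q_k,Q)\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$
Taking $Q=Q_k$ proves (i). It also shows inductively that $J_\alpha(Q_k)>0$, so each $\mathcal I_g[Q_k]$ is defined.

For (ii), the left-hand side of (6) tends to $0$. Passing to a subsequence converging to $\bar\xi$, we obtain $G(\bar\xi,\xi)\le0=G(\bar\xi,\bar\xi)$ for all $\xi$ near $\bar\xi$. Thus $G(\bar\xi,\cdot)$ has a local maximum at $\bar\xi$. By Theorem 3.1, $J_\alpha-G(\bar\xi,\cdot)$ has a minimum there. Both gradients vanish, and so does their sum $\nabla J_\alpha(\bar\xi)$. $\square$

## A.3 PROOFS OF SECTION 3.3

*Proof of Theorem 3.3.* Write $D=D_\alpha$ and $\Delta=D(Q^*\|P)-D(Q^*\|Q^\dagger)\ge0$. We may assume $\Delta<\infty$. For $\alpha\ge1$, both $p$ and $q^\dagger$ are then positive $Q^*$-a.s., so the normalization constants below are positive. For $\alpha<1$, their positivity is automatic.

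**Finite orders.** Let $M_\lambda\in\mathcal Q$ be the $(1-\alpha)$-mixture of $Q^\dagger$ and $P$, with density $m_\lambda$ and normalization constant $Z_\lambda$. For $a,b\in[0,\infty]$, define the mean
$$A_\lambda(a,b)=\frac1{\alpha-1}\log\Big((1-\lambda)e^{(\alpha-1)a}+\lambda e^{(\alpha-1)b}\Big),$$
read as $(1-\lambda)a+\lambda b$ when $\alpha=1$. It is non-decreasing in each argument and commutes with adding a constant to both. Moreover, $A_\lambda(0,\cdot)$ is strictly increasing. Substituting $m_\lambda$ into the definition of $D$ gives, for every distribution $U$,
$$D(U\|M_\lambda)=\log Z_\lambda+A_\lambda\big(D(U\|Q^\dagger),\,D(U\|P)\big). \tag{7}$$

First take $U=M_\lambda$ and use $D(M_\lambda\|Q^\dagger)\ge0$. Then take $U=Q^*$ and use $D(Q^*\|M_\lambda)\ge D(Q^*\|Q^\dagger)$. These give, respectively, the two inequalities in
$$A_\lambda\big(0,D(M_\lambda\|P)\big)\ \le\ -\log Z_\lambda\ \le\ A_\lambda(0,\Delta). \tag{8}$$
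Hence $D(M_\lambda\|P)\le\Delta$ for every $\lambda\in(0,1)$.

Now let $\lambda\downarrow0$. The functions $Z_\lambda m_\lambda$ are bounded by $q^\dagger+p$ and converge pointwise to $q^\dagger\mathbf 1_E$, where $E=\mathcal X$ for $\alpha<1$ and $E=\{p>0\}$ for $\alpha\ge1$. Thus $Z_\lambda\to Q^\dagger(E)$. Since $A_\lambda(0,\Delta)\to0$, Equation (8) forces $Q^\dagger(E)=1$, so $m_\lambda\to q^\dagger$ almost everywhere. Therefore
$$D(Q^\dagger\|P)\le\liminf_{\lambda\downarrow0}D(M_\lambda\|P)\le\Delta .$$
The first inequality follows from dominated convergence for $\alpha<1$ and from Fatou's lemma for $\alpha\ge1$. At $\alpha=1$, Fatou's lemma applies because $m_\lambda\log(m_\lambda/p)\ge-p$.

**Infinite order.** For $c\ge1$, let $N_c$ have density $\min\{q^\dagger,cp\}/Z(c)$, where $Z(c)\in(0,1]$. If $N_c\in\mathcal Q$ and $c\le e^\Delta$, the optimality of $Q^\dagger$ gives
$$0\le D(Q^*\|N_c)-D(Q^*\|Q^\dagger)=\log Z(c)+\max\{0,\Delta-\log c\},$$
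that is, $c/Z(c)\le e^\Delta$. Furthermore, $N_{c/Z(c)}$ is the mixture of $Q^\dagger$ and $N_c$, so it belongs to $\mathcal Q$. Since $N_1\in\mathcal Q$, the sequence defined by $c_0=1$ and $c_{n+1}=c_n/Z(c_n)$ is non-decreasing and bounded by $e^\Delta$. Consequently, $Z(e^\Delta)\ge Z(c_n)=c_n/c_{n+1}\to1$. This means that $q^\dagger\le e^\Delta p$ almost everywhere, which is the claim. $\square$

# B COUNTEREXAMPLES

**Example B.1** (The divergences need not converge). Let $\alpha=2$, $\mathcal X=\mathbb R\times\{0,1,2\}$, and $g(z,y)=y$. For $\xi\in\mathbb R$, let $Q_\xi=\mathcal N(\xi,1)\otimes\pi_\xi$, where $\pi_\xi$ has first and second moments
$$\mu(\xi)=1+\tfrac1{20}\sin\xi,\qquad J(\xi)=\tfrac32+\tfrac1{20}\tanh\xi .$$
Explicitly, $\pi_\xi(2)=(J-\mu)/2$, $\pi_\xi(1)=2\mu-J$, and $\pi_\xi(0)=1-(3\mu-J)/2$, all of which are at least $0.15$. The performance is $J$, which has no stationary point.

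By Equation (1), the iterate $\xi_{k+1}$ minimizes
$$F_k(\xi)=e^{(\xi-\xi_k)^2}\sum_y y^2\,\frac{\pi_{\xi_k}(y)^2}{\pi_\xi(y)}\ \ge\ e^{(\xi-\xi_k)^2}\,\frac{J(\xi_k)^2}{J(\xi)},$$
where we used the Cauchy–Schwarz inequality. A minimizer exists because $F_k$ is continuous and coercive. From $F_k(\xi_{k+1})\le F_k(\xi_k)=J(\xi_k)$, we obtain
$$(\xi_{k+1}-\xi_k)^2\le\log J(\xi_{k+1})-\log J(\xi_k).$$
Since $J$ is strictly increasing and bounded, $(\xi_k)$ is non-decreasing and its steps tend to $0$. By Corollary 3.2(ii), it has no finite limit. Hence $\xi_k\to\infty$, and both $1$ and $-1$ are limit points of $\sin\xi_k$. It follows that $D_2(\mathcal I_g[Q_{\xi_k}]\|Q_{\xi_k})=\log\big(J(\xi_k)/\mu(\xi_k)^2\big)$ does not converge.

**Example B.2** (No trust region at order zero). Let $\mathcal X=\{0,1\}$, $\mathcal Q=\mathscr P(\mathcal X)$, $g\equiv1$, and let $P$ be uniform. Then $Q^*=P$ and $D_0(Q^*\|Q)=0$ for every $Q$, so a point mass $Q^\dagger$ is a projection. The right-hand side of the bound in Theorem 3.3 is $0$, whereas $D_0(Q^\dagger\|P)=\log2$.
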